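\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Ee}{\mathbb{E}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pen}{\mathcal{P}}
\newcommand{\tf}{\widetilde{f}}
\newcommand{\spa}{\mathrm{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Inference in Adaptive Regression without the Kac-Rice Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the Kac-Rice test of Taylor, Loftus and
Tibshirani is exact under the global null, for a general stratified
convex parameter set. The first-order condition at the maximizer can be
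solved explicitly for some coordinates of the noise. The Jacobian of
this substitution is the Hessian determinant in the test statistic, and
integration along parallel lines finishes the proof. No random field
theory is needed. We also show that a nondegeneracy condition left
implicit in the original theorem cannot be dropped, and we give the
correct statistic when it fails.

\medskip\noindent
{\bf AMS subject classifications:} Primary 62M40; secondary 62J05.\\
{\bf Keywords:} Gaussian processes, change of variables, selective
inference.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the random variable
\begin{equation}
\label{eq:max}
\lambda_1=\max_{\eta\in\K}\,\eta^T\epsilon,
\qquad \epsilon\sim N(0,\Theta),
\end{equation}
where $\K\subseteq\real^p$ is convex, and the point $\eta^*$ at which
the maximum is attained. In regularized regression $\lambda_1$ is the
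first knot of the solution path. \citet{TLT}, henceforth TLT, found
that given $\eta^*$ and some residual information, $\lambda_1$ has a
truncated normal density multiplied by a determinant. The corresponding
survival function is an exact p-value, the \emph{Kac-Rice pivot}.

Their proof treats the maximizer as a critical point with side
conditions, and counts such points by the Kac-Rice formula \citep{RFG}.
Later results for fields of constant variance follow the same route
\citep{ADM20,ADD}. Direct proofs are known for particular penalties,
notably the lasso \citep{TTLT,ADM18}. Our aim is a proof of the general
theorem that is only a few lines longer than the one for the lasso.

\subsection{Example: a curved edge}

For the lasso, $\K$ is a polytope. The event that a given vertex is the
maximizer says that $\epsilon$ lies in a convex cone. If we cut this
cone into parallel line segments, the Gaussian law becomes a truncated
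normal law on each segment. This is the polyhedral lemma of \citet{Lee}.

Now let $\Theta=I$, and let $\K$ have a curved edge $u\mapsto(u,g(u))$,
with $u$ real. Write $\epsilon=(a,b)$, with $a$ real, so that the
process on the edge is $au+b^Tg(u)$. If its maximum is at $u$, then
\[
a=-b^Tg'(u),\qquad\text{and so}\qquad da\,db=-b^Tg''(u)\,du\,db .
\]
Thus the maximizer $u$ can replace $a$ as a coordinate on the sample
space, at the price of a factor equal to minus the second derivative of
the process. Once $u$ is fixed we are back in a convex cone, and we cut
it into segments as before. The general proof is this calculation with
$u$ a vector.

The paper is organized as follows. Section \ref{sec:general} describes
the regression problem and states the theorem. Section
\ref{sec:character} describes the segments, and Section \ref{sec:change}
makes the change of variables and completes the proof. Section
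\ref{sec:discussion} compares the argument with earlier work. The
appendix contains routine details and the extension to singular
gradients.

\section{General regularized regression problems}
\label{sec:general}

Let $C\subseteq\real^p$ be closed and convex, with $0$ in its relative
interior. For $y\in\real^n$ and a fixed $X\in\real^{n\times p}$,
consider
\begin{equation}
\label{eq:problem}
\min_{\beta\in\real^p}\;\tfrac12\|y-X\beta\|^2+\lambda\pen(\beta),
\qquad \pen(\beta)=\sup_{x\in C}x^T\beta .
\end{equation}
With $P$ the orthogonal projection onto $XC^\perp$, put
\[
\epsilon=X^T(I-P)y,\qquad f_\eta=\eta^T\epsilon,\qquad
\K=\{\eta\in\spa(C):\pen(\eta)\le1\}.
\]
Then $\K$ is the polar set of $C$, taken modulo $C^\perp$. (Both $f$ and
$\pen$ are constant along $C^\perp$, so a maximizer can be unique only
in this sense.) It is compact, because $C$ contains a ball of $\spa(C)$
about $0$. The first knot of \eqref{eq:problem} is
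$\lambda_1=\max_\K f$; see Appendix \ref{app:routine}.

\subsection{A null hypothesis}

The model is $y\sim N(X\beta_0,\Sigma)$ with $\Sigma$ known, and the
hypothesis is $H_0:\pen(\beta_0)=0$, that is, $\beta_0\in C^\perp$.
Under $H_0$ we have $(I-P)X\beta_0=0$. Hence we are in the setting of
\eqref{eq:max}, with the possibly singular covariance
$\Theta=X^T(I-P)\Sigma(I-P)X$. Probabilities and expectations below are
taken under $H_0$.

\subsection{Statement of main result and outline of the proof}

Suppose that $\K$ is \emph{stratified}: it is a disjoint union of smooth
submanifolds $\partial_j\K$ of dimensions $j=0,\ldots,p$. For
$\eta\in\K$, let $T_\eta$ be the tangent space to the stratum through
$\eta$. Let $\nabla f_\eta$ and $\nabla^2f_\eta$ be the gradient and
Hessian of $f$ on that stratum, in an orthonormal basis of $T_\eta$.
The ingredients of the test are, for $v\in\K$,
\begin{gather*}
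\tf^\eta_v=f_v-\Ee(f_v\mid\nabla f_\eta),\qquad
\sigma_\eta^2=\mathrm{Var}(\tf^\eta_\eta),\qquad
\Ee(\tf^\eta_v\mid\tf^\eta_\eta)=\rho_\eta(v)\,\tf^\eta_\eta,\\
\V^-_\eta=\sup_{v:\,\rho_\eta(v)<1}
\frac{\tf^\eta_v-\rho_\eta(v)\tf^\eta_\eta}{1-\rho_\eta(v)},\qquad
\V^+_\eta=\inf_{v:\,\rho_\eta(v)>1}
\frac{\tf^\eta_v-\rho_\eta(v)\tf^\eta_\eta}{1-\rho_\eta(v)},\\
G_\eta\,\tf^\eta_\eta=-\Ee(\nabla^2f_\eta\mid\tf^\eta_\eta),\qquad
H_\eta=-\nabla^2f_\eta-G_\eta\,\tf^\eta_\eta .
\end{gather*}
The conditional expectations are the usual linear functions, computed
for fixed $\eta$. These are the definitions of TLT, who write
$v^TC_{X,\Sigma}(\eta)$ for $\rho_\eta(v)$. Their $H_\eta$ has one more
term, which is linear in $\nabla f_\eta$ and so vanishes at the
maximizer. An empty matrix has determinant $1$.

Call $\eta$ \emph{regular} if $\sigma_\eta>0$ and the Gaussian vector
$\nabla f_\eta$ has a density. Equivalently, $(f_\eta,\nabla f_\eta)$
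has nonsingular covariance. The regular points form an open subset of
each stratum.

\begin{theorem}[Kac-Rice test; TLT, Theorem 1]
\label{thm:main}
Let $\K$ be stratified and let $f$ be almost surely Morse, so that it
has an almost surely unique maximizer $\eta^*$. As is implicit in TLT
(Section \ref{sec:assume}), let $\eta^*$ be almost surely regular. Then
under $H_0$,
\begin{equation}
\label{eq:pivot}
\Ss=\frac{\displaystyle\int_{\lambda_1}^{\V^+_{\eta^*}}
\det(H_{\eta^*}+zG_{\eta^*})\,\phi_{\sigma^2_{\eta^*}}(z)\,dz}
{\displaystyle\int_{\V^-_{\eta^*}}^{\V^+_{\eta^*}}
\det(H_{\eta^*}+zG_{\eta^*})\,\phi_{\sigma^2_{\eta^*}}(z)\,dz}
\sim\mathrm{Unif}(0,1),
\end{equation}
where $\phi_{\sigma^2}$ is the $N(0,\sigma^2)$ density.
\end{theorem}

TLT write the weight as $\det(\Lambda_{\eta^*}+zI)$, with
$\Lambda_\eta=G_\eta^{-1}H_\eta$. Whenever this is defined it gives the
same ratio, since $\det G_{\eta^*}$ cancels.

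The proof has two steps. A change of variables gives the law of the data
given $\eta^*$ (Theorem \ref{thm:law}). Under that law, $\Ss$ is a
probability integral transform on each of a family of parallel lines
(Lemmas \ref{lem:line} and \ref{lem:uniform}).

\subsection{Discussion of assumptions}
\label{sec:assume}

The Morse property enters the proof only through the uniqueness of
$\eta^*$ (Appendix \ref{app:routine}). TLT describe $T_\eta$ both
through the stratum and through the support cone of $\K$; the two
descriptions agree almost surely at $\eta^*$ (Appendix
\ref{app:tangent}).

Regularity is not listed in the statement of TLT, but both halves of it
are used there. The statistic is undefined unless $\sigma_{\eta^*}>0$,
and the density of $\nabla f_\eta$ is a factor in their Kac-Rice formula
(TLT, Theorem 2). Without that density the conclusion can be false. Take
$n=1$, $X=(1,0)$, $\Sigma=1$, and let $C=\K$ be the unit disc,
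stratified into its boundary and its interior. Then $f_\eta=\eta_1y$ is
Morse for $y\ne0$. At $\eta^*=(\mathrm{sign}\,y,0)$ the gradient is
identically zero, and
\[
\lambda_1=|y|,\quad \sigma^2=1,\quad G=1,\quad H=0,\quad
\V^-=0,\quad \V^+=\infty .
\]
So $\Ss=e^{-y^2/2}$, which has mean $1/\sqrt2$. Appendix
\ref{app:singular} gives the correct weight for every problem with a
singular gradient. Thus all cases in which the statistic is defined are
covered.

\subsection{Notation}

The statistic depends on $y$ only through $\epsilon$. We may therefore
take $\epsilon=Aw$, where $A=\Theta^{1/2}$ and $w\sim N(0,I_p)$ has
density $\varphi$. Then $f_v=\ip{Av}{w}$, and $\nabla f_\eta$ has a
density exactly when $A$ is one-to-one on $T_\eta$. Put
\begin{align*}
L_\eta&=\{w:\nabla f_\eta=0\}=(AT_\eta)^\perp,\\
W_\eta&=\{w:f_v<f_\eta\text{ for all }v\in\K\setminus\{\eta\}\},\\
Q_\eta(w)&=-\nabla^2f_\eta .
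\end{align*}
The event $\{\eta^*\in B\}$ always means the disjoint union
$\bigcup_{\eta\in B}W_\eta$. The matrix $Q_\eta(w)$ is linear in $w$. By
the first- and second-order conditions for a maximum,
$W_\eta\subseteq L_\eta$ and $Q_\eta(w)$ is positive semidefinite for
$w\in W_\eta$.

\section{Characterization of the global maximizer}
\label{sec:character}

Fix $\eta$ with $\sigma_\eta>0$. There is a direction in $L_\eta$ along
which $f_\eta$ varies while every other ingredient of the test stays
fixed.

\begin{lemma}
\label{lem:line}
There is $c\in L_\eta$ with $\|c\|=1/\sigma_\eta$ such that, when
$w\in L_\eta$ is written as $w=r+zc$ with $r\perp c$:
\begin{enumerate}
\item[(a)] $f_\eta=z$ and $Q_\eta(w)=H_\eta+zG_\eta$, and none of
$G_\eta,H_\eta,\V^\pm_\eta$ depends on $z$;
\item[(b)] for each $r$, the set $\{z:r+zc\in W_\eta\}$ is empty or is
an interval with endpoints $\V^-_\eta$ and $\V^+_\eta$.
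\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto $L_\eta$, and let
$m=\Pi A\eta$. Conditioning on $\nabla f_\eta$ is the same as
conditioning on $w-\Pi w$, so $\tf^\eta_v=\ip{Av}{\Pi w}$. In particular
$\tf^\eta_\eta=\ip{m}{w}$. Hence $\sigma_\eta=\|m\|$ and
$\Ee(w\mid\tf^\eta_\eta)=\tf^\eta_\eta\,c$, where $c=m/\|m\|^2$. By
linearity, $\rho_\eta(v)=\ip{Av}{c}$ and $G_\eta=Q_\eta(c)$. At
$w=r+zc\in L_\eta$ we obtain
\[
f_\eta=\tf^\eta_\eta=z,\qquad
\tf^\eta_v-\rho_\eta(v)\tf^\eta_\eta=\ip{Av}{r},\qquad
H_\eta=Q_\eta(r),
\]
which proves (a). For (b), the inequality $f_v<f_\eta$ reads
\[
\ip{Av}{r}<z\,(1-\rho_\eta(v)).
\]
The inequalities with $\rho_\eta(v)=1$ do not involve $z$. The others
all hold if $\V^-_\eta<z<\V^+_\eta$, and at least one fails if
$z<\V^-_\eta$ or $z>\V^+_\eta$.
\end{proof}

\section{A change of variables for the global maximizer and its value}
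\label{sec:change}

We use the ordinary substitution rule \citep[263D]{Fremlin}: if a $C^1$
map $\Psi$ from an open subset of $\real^p$ to $\real^p$ is one-to-one
on a Borel set $E$, then
$\int_{\Psi(E)}F=\int_E(F\circ\Psi)\,|\det D\Psi|$ for all Borel
$F\ge0$.

Suppose that $A$ is one-to-one on the tangent space at some point of
$\partial_j\K$. Then some $j$ coordinates of $A\eta$ have independent
differentials there, and by the inverse function theorem they form a
chart. After reordering coordinates, a neighborhood of the point in its
stratum is therefore parametrized by $\eta(u)$, for $u$ in an open set
$U\subseteq\real^j$, with
\[
A\eta(u)=(u,g(u)).
\]
We call this neighborhood a \emph{patch}. For $j=0$, $U$ is one point of
mass one. Let $\nu_\eta$ be the measure on $L_\eta$ whose density with
respect to Lebesgue measure on $L_\eta$ is
\begin{equation}
\label{eq:nu}
1_{W_\eta}(w)\,\det Q_\eta(w)\,\varphi(w).
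\end{equation}

\begin{theorem}[Joint distribution of the maximizer and the data]
\label{thm:law}
On each patch there is a function $\kappa>0$ such that, for all Borel
$D\subseteq\real^p$,
\[
\Pp\big(w\in D,\ \eta^*\in\eta(U)\big)
=\int_U\nu_{\eta(u)}(D)\,\kappa(u)\,du .
\]
\end{theorem}

\begin{proof}
Write $w=(a,b)\in\real^j\times\real^{p-j}$, so that
$f_{\eta(u)}=a^Tu+b^Tg(u)$. The gradient vanishes at $u$ exactly when
$w$ equals
\[
\Psi(u,b)=\big(-\nabla_u[b^Tg(u)],\ b\big).
\]
Thus $b\mapsto\Psi(u,b)$ is a linear bijection onto $L_{\eta(u)}$. Since
the sets $W_\eta\subseteq L_\eta$ are disjoint, $\Psi$ maps
$E=\{(u,b):\Psi(u,b)\in W_{\eta(u)}\}$ one-to-one onto
$\{\eta^*\in\eta(U)\}$. Its derivative is block triangular, so
\[
\det D\Psi(u,b)=\det\big(-\nabla_u^2[b^Tg(u)]\big).
\]
The matrix on the right is minus the Hessian of $f$ at a critical point,
in the coordinates $u$. It is therefore $Q_{\eta(u)}(\Psi(u,b))$ written
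in another basis, and the two determinants differ by a positive factor
depending only on $u$. Apply the substitution rule to $F=1_D\,\varphi$
and integrate first over $b$. For fixed $u$, the measure $db$ is carried
to a multiple of Lebesgue measure on $L_{\eta(u)}$. The inner integral
is thus $\kappa(u)\,\nu_{\eta(u)}(D)$, where $\kappa(u)$ is the product
of these two factors.
\end{proof}

\subsection{The conditional distribution}

By Theorem \ref{thm:law}, the law of $w$ given $\eta^*=\eta$ is
proportional to $\nu_\eta$. Under this law $\Ss$ is uniform. Below, the
event $\{\Ss\le t\}$ includes the requirement that the denominator in
\eqref{eq:pivot} be nonzero.

\begin{lemma}
\label{lem:uniform}
If $\sigma_\eta>0$ and $0\le t\le1$, then
$\nu_\eta(\Ss\le t)=t\,\nu_\eta(L_\eta)$.
\end{lemma}

\begin{proof}
By Fubini's theorem it is enough to prove this for the density
\eqref{eq:nu} restricted to a single line $\{r+zc:z\in\real\}$, with
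$r\perp c$. We may ignore lines of zero mass. We have
$\|r+zc\|^2=\|r\|^2+z^2/\sigma_\eta^2$. So by Lemma \ref{lem:line}, the
density on any other line is proportional to
\[
\det(H_\eta+zG_\eta)\,\phi_{\sigma^2_\eta}(z)\,
1\{\V^-_\eta<z<\V^+_\eta\},
\]
with $G_\eta,H_\eta,\V^\pm_\eta$ constant. This function is integrable.
On its interval of support $\eta^*=\eta$ and $\lambda_1=z$, so $\Ss$ is
the survival function of the normalized density, evaluated at $z$. A
continuous survival function evaluated at its own random variable is
uniform.
\end{proof}

\subsection{The pivotal quantity}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $B$ be a Borel set of regular points contained in one patch. Apply
Theorem \ref{thm:law} to $D=\{\Ss\le t,\ \eta^*\in B\}$ and to
$D=\{\eta^*\in B\}$. Both integrands vanish unless $\eta(u)\in B$, and
there Lemma \ref{lem:uniform} shows that the first is $t$ times the
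second. Hence
\begin{equation}
\label{eq:local}
\Pp(\Ss\le t,\ \eta^*\in B)=t\,\Pp(\eta^*\in B).
\end{equation}
Countably many patches cover the regular points, which can therefore be
partitioned into countably many such sets $B$. Summing \eqref{eq:local}
gives $\Pp(\Ss\le t)=t$.
\end{proof}

\begin{remark}
\label{rem:general}
Neither convexity nor the way the strata fit together was used. Theorem
\ref{thm:law} and \eqref{eq:local} hold for any $C^2$ submanifold of any
compact set $\K$, with gradients and Hessians taken along that
submanifold.
\end{remark}

\begin{remark}
If $\Sigma$ is nonsingular, then for any $\beta_0$ we can write
$\epsilon=Aw$ with $w\sim N(\theta,I_p)$. The only change in the proof
is that $\phi_{\sigma_\eta^2}(z)$ becomes
$\phi_{\sigma_\eta^2}(z-\mu_\eta)$, where $\mu_\eta=\ip{m}{\theta}$ is
the mean of $\tf^\eta_\eta$. This gives the pivot on which the selection
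intervals of TLT are based (their Lemma 5).
\end{remark}

\section{Discussion}
\label{sec:discussion}

We obtained the Kac-Rice pivot from the inverse function theorem, the
substitution rule and Fubini's theorem. The original proof invokes the
Kac-Rice formula on each stratum. It then removes the conditioning on
the gradient by independence arguments, and extracts the conditional law
of $\lambda_1$ from the resulting integrals. The first step is the deep
one. The weight attached to a critical point involves $\V^\pm_\eta$,
which are extrema over the whole parameter set of a ratio that is $0/0$
at $v=\eta$. In the constant variance setting, \citet[Remark 5]{ADD}
observe that the classical weighted formula does not cover such a
weight, and they add a truncation and monotone convergence argument.

None of these steps occurs here. The first-order condition is solved for
the noise instead of for the critical point. The solution is explicit
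and the map is one-to-one, so there are no points to count. Global
optimality only selects the domain of integration, which needs to be
nothing more than a Borel set. The method does rely on the noise being
finite dimensional, as it is in TLT. The results of \citet{ADD} also
cover infinite Karhunen-Lo\`eve expansions, and ours do not.

\subsection{Related work}

Both steps of the proof have precedents. The rearrangement of
inequalities in Lemma \ref{lem:line}(b) is the idea of Lemma 1 of TLT,
which goes back to \citet{TTA}. Integration along parallel lines is the
method of \citet{Lee} and \citet{TTLT}.

Deriving the density of an estimator from its first-order conditions is
classical; see \citet{Skov} and \citet{HA}, and \citet{Zhou} for the
lasso. The closest work to Theorem \ref{thm:law} is that of
\citet{Tian}. They add a random linear term to a convex program, solve
the optimality conditions for that term, and find a curvature
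determinant in the Jacobian. In our argument nothing is added: the
coordinates $a$ of the noise already act as such a linear term. The same
kind of determinant appears in tube formulae \citep{Weyl,TK}, which
\citet{KTT} use to approximate the unconditional tail of the maximum
when the variance is not constant. Standard proofs of the Kac-Rice
formula also start from a change of variables, with multiplicities
\citep{AW}, and Theorem \ref{thm:law} can be viewed as an elementary
instance of that formula. We claim no novelty for these tools. Our
contribution is to show that, in graph coordinates, they give the
general theorem of TLT directly, and to settle the singular case.

\appendix
\section{Supplementary details}

\subsection{The first knot, uniqueness and measurability}
\label{app:routine}

Minimizing \eqref{eq:problem} over the component of $\beta$ in $C^\perp$
leaves the convex function
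$\frac12\|(I-P)(y-X\beta)\|^2+\lambda\pen(\beta)$ on $\spa(C)$. For
$\lambda>0$, its derivative at $0$ in the direction $\beta$ is
$\lambda\pen(\beta)-\beta^T\epsilon$. So $0$ is a minimizer exactly when
$\lambda\ge\max_\K f$.

If $f$ is Morse, its critical points on each stratum are isolated, and
hence countable. The maximizers then form a nonempty countable convex
set, which must be a single point.

By compactness, the set of $w$ having two maximizers at distance at
least $1/k$ is closed, and $\eta^*$ is continuous off the union of these
sets. Hence $\eta^*$ and the set $E$ in Theorem \ref{thm:law} are Borel.
The extrema defining $\V^\pm_\eta$ can be taken over a countable dense
subset of $\K$, so $\Ss$ is Borel too.

\subsection{The two descriptions of the tangent space}
\label{app:tangent}

Let $T'_\eta$ be the largest subspace in the support cone of $\K$ at
$\eta$, that is, the orthogonal complement of the normal cone. Vectors
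in the normal cone are orthogonal to the stratum, so
$T_\eta\subseteq T'_\eta$. For $w\in W_\eta$ the vector $Aw$ lies in the
normal cone, so $W_\eta\subseteq(AT'_\eta)^\perp$. Suppose that the
gradient along $T'_\eta$ has a density, so that $A$ is one-to-one on
$T'_\eta$. If $T'_\eta\ne T_\eta$, then $W_\eta$ lies in a proper
subspace of $L_\eta$, and $\nu_\eta=0$. By Theorem \ref{thm:law},
$\eta^*$ almost surely avoids such points. So Theorem \ref{thm:main}
also holds when stated with $T'_\eta$.

\subsection{Singular gradients}
\label{app:singular}

This extension is not used in the proof of Theorem \ref{thm:main}. Let
$Z_\eta=T_\eta\cap\mathrm{null}(\Theta)$, which is $\{0\}$ exactly when
$\nabla f_\eta$ has a density.

\begin{proposition}
In Theorem \ref{thm:main}, replace regularity by the condition that
$\sigma_{\eta^*}>0$ almost surely. Then \eqref{eq:pivot} holds with the
determinant replaced by
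\begin{equation}
\label{eq:ratio}
\frac{\det(H_\eta+zG_\eta)}
{\det\big((H_\eta+zG_\eta)|_{Z_\eta}\big)},\qquad\eta=\eta^*,
\end{equation}
where the bar denotes restriction of a quadratic form.
\end{proposition}

\begin{proof}
The denominator is a polynomial in $z$. By the Morse property it is
positive at $z=\lambda_1$, so it has only finitely many zeros.

Let $\eta_0$ be a maximizer with negative definite Hessian for some
$w_0$, and let $k=\dim AT_{\eta_0}$, the \emph{rank} of $\eta_0$. Choose
$k$ coordinates of $A\eta$ with independent differentials at $\eta_0$,
and complete them to a chart $(u,s)$ of the stratum. Then
$A\eta=(u,g(u,s))$; split $w_0=(a_0,b_0)$ accordingly. The rank is $k$
exactly where $\partial_sg=0$, and at such points the $s$ directions
span $Z_\eta$. Since $\partial_s^2[b_0^Tg]$ is negative definite at
$\eta_0$, the implicit function theorem solves $\partial_s[b_0^Tg]=0$
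locally as $s=s(u)$. Replace the coordinate $s$ by $s-s(u)$. All points
of rank $k$ near $\eta_0$ then lie on $M=\{s=0\}$, which is a patch in
its own right. At these points the tangent space of $M$ has the same
image under $A$ as $T_\eta$. So $L_\eta$, $c$, $\sigma_\eta$ and
$\V^\pm_\eta$ are the same for $M$ as for the stratum.

A real $C^1$ function has zero gradient at almost all of its zeros,
because the remaining zeros form a hypersurface. Applying this to the
entries of $u\mapsto\partial_sg(u,0)$ gives $\partial_u\partial_sg=0$ at
almost every point of rank $k$ in $M$. By Theorem \ref{thm:law} for $M$
(Remark \ref{rem:general}), $\eta^*$ almost surely avoids the
exceptions. At the other points of rank $k$, $Q_\eta(w)$ is block
diagonal in $(u,s)$ for every $w\in L_\eta$. There \eqref{eq:ratio} is
the determinant weight for $M$, up to a positive factor depending only
on $\eta$. By Remark \ref{rem:general}, the modified statistic satisfies
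\eqref{eq:local} for every Borel set of points near $\eta_0$ with rank
$k$ and $\sigma_\eta>0$.

For each stratum and each $k$, countably many such neighborhoods cover
all possible $\eta_0$, and $\eta^*$ is almost surely one of those
points. Partition and sum as before.
\end{proof}

In the example of Section \ref{sec:assume}, \eqref{eq:ratio} equals $1$
and we recover the two-sided $z$-test. For the group lasso with
nonsingular $\Sigma$, it is proportional to $z^{q-1}$, where $q$ is the
rank of the selected block of $X$. This is the exponent that TLT use in
that example.

\end{document}
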